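# Spike trains of noisy discrete time integrate-and-fire networks: the exact Gibbs potential and its memory rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the law of the spike trains of a finite network of leaky integrate-and-fire neurons in discrete time, with Gaussian noise and leak factor $0<\gamma<1$. The Gibbs measure constructed by Cessac for this model is singular with respect to that law. We show that the true law is nevertheless Gibbs for all synaptic weights. This extends to contracting networks with gap junctions, conductances or correlated noise, and fails when $\gamma\ge1$. If each neuron receives a synapse from another one, the variations of the potential have exact order $\rho_*^k$, where $\rho_*$ is given by a spectral formula and is strictly smaller than $\gamma$. Under the same assumption we obtain the exact order of the error of the best Markov approximation.

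## 1 Introduction

Statistical models of spike trains usually assume that firing depends on a finite part of the past. To assess this assumption one needs networks for which the law of the spikes, and the decay of its memory, can be derived from the dynamics.

Cessac [6] studied this question for the discrete time leaky integrate-and-fire (LIF) network with Gaussian noise. His main theorem states that an explicit family of transition probabilities has a unique invariant measure, which is a Gibbs equilibrium state, for all weights and every leak factor $\gamma<1$. The variations of the potential are $O(\gamma^k)$, and the Kullback–Leibler error of a Markov approximation with memory $R$ is $O(\gamma^R)$. The computation was extended to conductance-based models in [7] and is reviewed in [9].

That computation treats the membrane potential as Gaussian given the past spikes. However, a neuron that has not fired is known to have stayed below threshold, so the conditional law of its trajectory is a truncated Gaussian. This truncation, and the log-concavity it preserves, are used for inference in [17]. For a continuous time model with gap junctions, Cofré and Cessac [8] formulate the corresponding first passage problem. They obtain a consistent measure by a continuity argument and present the explicit formula as a weak noise approximation. The difficulty does not arise in the models of [13], where the firing probability is prescribed as a function of the past spikes.

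Here we work with the exact conditional probabilities and prove the following.

* The true law of the spikes is a unique Gibbs equilibrium state, for a class of autonomous contracting Gaussian networks containing the LIF model. Uniqueness and exponential convergence also hold with bounded time-dependent stimuli (Theorem 1). For $\gamma\ge1$, no stationary LIF network has a Gibbs law (Theorem 2).
* For the LIF model with $0<\gamma<1$, the variations of the potential are $O(\rho_*^k)$ with $\rho_*<\gamma$. This order is exact if each neuron receives a synapse from another one (Theorems 3 and 4).
* At low noise, if inhibition can hold a neuron strictly below threshold, its memory rate is the ratio of two eigenvalues of one explicit kernel. If its input always drives it strictly above threshold, its rate tends to $0$ (Theorem 4).
* The best Markov approximation of the LIF law has error $O(\kappa^R)$ with $\kappa<\rho_*^2<\gamma^2$. This order is exact under the same assumption on synapses (Theorem 5).

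Theorem 1 adapts known methods for the stability of filters [11, 19], which give an unspecified exponential rate. For smooth log-concave likelihoods, [20] gives contraction at the rate of the unconditioned dynamics, which here is $\gamma$. For finite hidden Markov models, almost sure loss of memory is related to a gap between Lyapunov exponents [1, 10]. We borrow from this approach the use of exterior squares, in the form given by Karlin and McGregor [14]. The main contribution is in Theorems 3 to 5: two-sided estimates valid for every history, and the analysis of the resulting rate.

Section 2 defines the models. Section 3 constructs the equilibrium state, Section 4 computes its memory rate, and Section 5 treats finite range approximations.

## 2 Definitions and preliminary results

### 2.1 Model definition

**The LIF network.** Fix $N\ge1$, a threshold $\theta>0$, a noise amplitude $\sigma>0$, a leak factor $\gamma\ge0$, real weights $W_{ij}$ and real currents $I_i$. The dynamics is
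$$V_i(t+1)=\gamma V_i(t)(1-\omega_i(t))+\sum_jW_{ij}\omega_j(t)+I_i+\sigma B_i(t),\qquad \omega_i(t)=\mathbf 1\{V_i(t)\ge\theta\},\tag{1}$$
where the $B_i(t)$ are independent standard Gaussians. The vector $\omega(t)\in\mathcal A=\{0,1\}^N$ is a *pattern*, $\omega_u^t=\omega(u)\cdots\omega(t)$ is a *block*, and $\omega\in\mathcal A^{\mathbb Z}$ is a *raster*.

**Distance to threshold.** Put $X_i=(\theta-V_i)/\sigma$, so that neuron $i$ is silent when $X_i>0$. The *drive* of a pattern $p$ is
$$a_i(p)=\frac1\sigma\Big((1-\gamma)\theta-I_i-\sum_jW_{ij}p_j\Big).$$
Then $X_i(t+1)=\gamma X_i(t)+a_i(\omega(t))-B_i(t)$, except that $X_i(t)$ is replaced by $\theta/\sigma$ when neuron $i$ fires at time $t$.

**General networks.** Let $V(t)\in\mathbb R^d$ with $d\ge N$, and let $\omega(t)$ be read from the first $N$ coordinates. Consider
$$V(t+1)=F_t(V(t),\omega)+S_t(\omega)B(t),\tag{2}$$
where $F_t$ and the matrix $S_t$ are measurable and depend on $\omega$ only through $\omega_{-\infty}^t$. We assume that for some norm, some $\vartheta\in(0,1)$ and some $\Lambda<\infty$:

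* **(H1)** $|F_t(v,\omega)|\le\vartheta|v|+\Lambda$, and $\|S_t\|,\|S_t^{-1}\|\le\Lambda$.
* **(H2)** If $\omega,\omega'$ agree at times $t-k,\dots,t$, then $|F_t(v,\omega)-F_t(v,\omega')|\le\Lambda\vartheta^k(1+|v|)$ and $\|S_t(\omega)-S_t(\omega')\|\le\Lambda\vartheta^k$.

An initial condition at time $t_0$ consists of $V(t_0)$ and the spikes before $t_0$. The system is *autonomous* if $F_t,S_t$ are the time translates of $F_0,S_0$.

These assumptions cover (1) with $\gamma<1$, and any recorded subpopulation of it. They allow gap junctions of any strength: multiply the vector of leak terms by the stochastic matrix $e^{-L}$, with $L$ a weighted graph Laplacian. They also allow nondegenerate correlated noise, bounded stimuli, and conductances with exponentially decaying profiles, provided the leak factors stay bounded away from $1$.

### 2.2 Technical definitions

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the model, but not on times, blocks or histories. We write $f\asymp g$ when $cg\le f\le Cg$. The standard Gaussian density is $\varphi$.

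We often use Fekete's lemma in this form: if $u_n>0$ and $u_{n+n'}\asymp u_nu_{n'}$, then $u_n\asymp\lambda^n$ for some $\lambda>0$.

For a function $\psi$ of $\omega_{-\infty}^0$, let $\operatorname{var}_k\psi$ be the supremum of $|\psi(\omega)-\psi(\omega')|$ over rasters agreeing at times $-k,\dots,0$. Let $T$ be the right shift and $[w]$ the cylinder of a block $w$. A stationary measure $\mu$ is *Gibbs* for $\psi$ if, for some real $P$,
$$\mu[\omega_{-n+1}^0]\asymp\exp\Big(-nP+\sum_{k<n}\psi(T^k\omega)\Big)$$
uniformly in $n$ and $\omega$. This implies
$$\mu[ww']\asymp\mu[w]\,\mu[w'].\tag{3}$$
The measure is an *equilibrium state* if it maximizes entropy plus $\mu(\psi)$ among stationary measures.

### 2.3 Products of positive kernels

Consider a family of kernels $K(x,dy)=k(x,y)\nu_K(dy)$ on a space $E$, and a function $U:E\to[1,\infty)$. Put $E_L=\{U\le L\}$. We call the family *admissible* if the following hold with constants common to all its members:

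* **(K1)** $KU\le MU^\vartheta$ for some $M\ge1$ and $\vartheta\in(0,1)$.
* **(K2)** For each $L$ there is $c_L\in(0,1)$ with $c_L\le k\le1/c_L$ on $E_L\times E_L$.
* **(K3)** $\nu_K(E_{L_0})\ge c_0>0$ for some $L_0$.

Fix a point $o\in E$. For a product $Q=K_1\cdots K_n$, put $z(Q)=Q1(o)$ and $\Phi_Q\eta=\eta Q/\eta Q1$.

The next lemma follows the methods of [11, 19]. We prove it in the uniform form that we need.

**Lemma 1.** *For an admissible family there is $r<1$ with the following property. For all probability measures $\eta,\eta'$ with $\eta(U),\eta'(U)\le A$, and with constants depending on $A$:*

1. $\eta Q1\ge c^n$ *and* $(\Phi_Q\eta)(U)\le C$;
2. $\|\Phi_Q\eta-\Phi_Q\eta'\|_{TV}\le Cr^n$;
3. $\eta Q1\asymp z(Q)$, $\ QU\le Cz(Q)U$, *and* $z(QQ')\asymp z(Q)z(Q')$.

*Proof.* Let $\delta=\min(1,c_{L_0}c_0)$. At least half of the mass of $\eta$ lies in $E_{2A}$. Keeping the path in $E_{L_0}$ afterwards gives $\eta Q1\ge c\delta^n$. Choose $L\ge L_0$ with $M^2L^{-(1-\vartheta)/8}\le\delta^2/2$. Then $KU\le(\delta/2)U$ outside $E_L$.

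(1) Put $e_t=\eta K_1\cdots K_t(E_L)$. Splitting at the last visit to $E_L$ before time $n$ gives
$$\eta QU\le A(\delta/2)^n+ML\sum_{t<n}e_t(\delta/2)^{n-1-t}.$$
Also $\eta Q1\ge e_tc_Lc_0\delta^{n-1-t}$ for each $t<n$. Dividing term by term proves (1).

(2) Let $0\le f\le1$ and $G(y,y')=f(y)-f(y')$. Then
$$(\Phi_Q\eta)(f)-(\Phi_Q\eta')(f)=\frac{(\eta\otimes\eta')(Q\otimes Q)G}{\eta Q1\cdot\eta'Q1}.$$
Each $K\otimes K$ preserves antisymmetric functions. Its action on them is unchanged if we subtract $c_L^2$ from its density on $E_L^4$. This subtraction multiplies the density there by at most $1-c_L^4$.

Let $H$ count the times $t<n$ at which a path lies outside $E_L$. If both paths have $H\le n/8$, at least $n/2-1$ steps take place in $E_L^4$. Such pairs contribute at most $(1-c_L^4)^{n/2-1}$ to the modulus of the quotient.

By (K1), the integral of $L^{(1-\vartheta)H}$ over one path is at most $AM^n$. The remaining pairs therefore contribute at most $CM^{2n}L^{-(1-\vartheta)n/8}\delta^{-2n}\le C2^{-n}$.

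(3) Write $\eta Q1=\prod_{t\le n}\eta_{t-1}(K_t1)$, where $\eta_t=\Phi_{K_1\cdots K_t}\eta$, and likewise for $\eta'$. By (1), the factors are bounded below. Since $K_t1\le MU^\vartheta$, Hölder's inequality with (1) and (2) gives
$$|\eta_{t-1}(K_t1)-\eta'_{t-1}(K_t1)|\le Cr^{(1-\vartheta)t}.$$
Hence $\eta Q1\asymp\eta'Q1$, and we may take $\eta'=\delta_o$.

Apply this and (1) to the normalization of $\delta_o+\delta_x/U(x)$, whose $U$-moment is bounded uniformly in $x$. This gives $QU(x)\le Cz(Q)U(x)$. Finally, $z(QQ')=z(Q)\,(\Phi_Q\delta_o)Q'1\asymp z(Q)z(Q')$. ∎

## 3 The equilibrium state

### 3.1 Existence, uniqueness and the Gibbs property

**Theorem 1.** *Assume (H1) and (H2). There are functions $g_t$ of $\omega_{-\infty}^t$, summing to $1$ over $\omega(t)$, with the following properties.*

*(a) We have $g_t\ge c$. For some $r<1$, $|g_t(\omega)-g_t(\omega')|\le Cr^k$ whenever $\omega,\omega'$ agree at times $t-k,\dots,t$.*

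*(b) Exactly one probability measure $\mu$ on rasters satisfies $\mu(\omega(t)\mid\omega_{-\infty}^{t-1})=g_t(\omega)$ for all $t$.*

*(c) Start (2) at time $t_0$ with $|V(t_0)|\le A$. For $t>t_0$, the conditional probability of $\omega(t)$ given the earlier spikes is within $Cr^{t-t_0}$ of $g_t(\omega)$. The law of $\omega_t^{\infty}$ is within $Cr^{t-t_0}$, in total variation, of its law under $\mu$. Here $C$ and $r<1$ may depend on $A$.*

*(d) In the autonomous case, $\mu$ is stationary, is Gibbs for $\psi=\log g_0$, and is the unique equilibrium state of $\psi$.*

*Proof.* **Construction.** Given $\omega$, let $K_t(x,\cdot)$ be the law of $F_{t-1}(x,\omega)+S_{t-1}(\omega)B$, restricted to the potentials whose pattern is $\omega(t)$. By (H1), these kernels form an admissible family as $t$ and $\omega$ vary. Here $U(v)=e^{|v|}$, and $\nu_K$ is Lebesgue measure on the potentials with the prescribed pattern.

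If $V(t_0)=v$, Bayes' formula gives the conditional probability of $\omega(t)$ as
$$\frac{K_{t_0+1}\cdots K_t1(v)}{K_{t_0+1}\cdots K_{t-1}1(v)}.\tag{4}$$
By Lemma 1, $\Phi_{K_{t_0+1}\cdots K_t}\delta_v$ converges in total variation as $t_0\to-\infty$. The convergence is exponential, uniformly in $\omega$, $t$ and $|v|\le A$. The limit $\pi_t$ does not depend on $v$ and satisfies $\pi_t(U)\le C$.

Put $g_t=\pi_{t-1}(K_t1)$. Both $g_t$ and (4) are bounded below, and the first assertion of (c) follows.

**Variations.** Suppose that $\omega,\omega'$ agree at times $t-k,\dots,t$, and let $1\le n\le k$. Up to $Cr^n$, we may replace both values of $g_t$ by (4) with $t_0=t-n$ and $v=0$. For $t-n<u\le t$, the corresponding kernels satisfy
$$|K_u-K'_u|U(x)\le C\vartheta^{k-n}(1+|x|)e^{\vartheta|x|}\le C\vartheta^{k-n}U(x).$$
This follows from (H2) by differentiating the Gaussian density along the segment joining the two means and covariance matrices.

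By telescoping, the numerators in (4) differ by at most $CnM^n\vartheta^{k-n}$, and so do the denominators. The denominators are at least $c^n$, and both quotients are at most $1$. Taking $n=\lfloor\varepsilon k\rfloor$ with $\varepsilon$ small proves (a).

**Existence and uniqueness.** Since $g_t$ is continuous, any weak limit of the raster laws as $t_0\to-\infty$, with $V(t_0)=0$, has conditional probabilities $g_t$.

We next use the coupling of [4]. Take two laws, each of which is either a raster law as in (c) or has conditional probabilities $g_t$. After time $t_0$, draw their patterns successively by maximal coupling. If the last $\ell$ drawn patterns agree, the next ones differ with probability at most $\varepsilon_\ell=\min(1-c,Cr^\ell)$.

Begin a trial at $t_0$ and after each disagreement, and end it at the next disagreement. Given the past, a trial is infinite with probability at least $\prod_\ell(1-\varepsilon_\ell)>0$. It lasts exactly $\ell+1$ steps with probability at most $\varepsilon_\ell$. So there are $x>1$ and $y<1$ such that its duration $D$ satisfies $\mathbb E[x^D;D<\infty\mid\text{past}]\le y$.

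The last disagreement time $\tau$, taken to be $t_0$ if there is none, therefore satisfies $\mathbb E\,x^{\tau-t_0}\le1/(1-y)$. This proves (c). Letting $t_0\to-\infty$ proves (b).

**The autonomous case.** Uniqueness implies stationarity. The mass of a cylinder is an average, over its pasts, of products of values of $g_0$. By (a), $\sum_k\operatorname{var}_k\psi<\infty$, so these products are uniformly comparable. This is the Gibbs property with $P=0$.

Ledrappier's theorem [16] states that, for a continuous positive transition function $g$, the equilibrium states of $\log g$ are exactly the stationary measures with conditional probabilities $g$. This completes (d). ∎

### 3.2 The potential of the LIF network

For $a\in\mathbb R$, define the killed kernel
$$K_a(x,dy)=\varphi(y-\gamma x-a)\,dy,\qquad x,y>0.$$

**Proposition 1.** *For (1) with $0<\gamma<1$,*
$$\psi(\omega)=\sum_i\big[\omega_i(0)\log h_i+(1-\omega_i(0))\log(1-h_i)\big],\qquad 1-h_i=\frac{K_{a_\tau}\cdots K_{a_{-1}}1(\theta/\sigma)}{K_{a_\tau}\cdots K_{a_{-2}}1(\theta/\sigma)}.$$
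*Here $a_t=a_i(\omega(t))$, $\tau\le-1$ is the last firing time of neuron $i$, and an empty product is the identity. If the neuron has never fired, one takes the limit $\tau\to-\infty$. The measure $\mu$ is singular with respect to the Gibbs measure of [6].*

*Proof.* For a fixed raster, the kernels in (4) are tensor products over the neurons. In the variable $X_i$, a step ending in silence has kernel $K_a$, and a spike restarts the path from $\theta/\sigma$. This gives the formula.

Consider a history with $\omega_i(-2)=1$ and $\omega_i(-1)=0$. Then $h_i=\mathbb P(\gamma Y+a_{-1}+G\le0\mid Y>0)$, where $Y\sim\mathcal N(\gamma\theta/\sigma+a_{-2},1)$ and $G\sim\mathcal N(0,1)$ are independent. The formula of [6] gives the same probability without the condition $Y>0$, which is strictly larger.

The two transition functions are thus continuous, positive and different. Their measures have full support, so they are different too. Each is a unique equilibrium state, hence ergodic. They are therefore mutually singular. ∎

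### 3.3 The condition on the leak is necessary

**Theorem 2.** *Let $\gamma\ge1$. Whatever the other parameters, the raster of a stationary solution of (1) is not Gibbs for any potential.*

*Proof.* Suppose that it is Gibbs. Let $u_n$ be the probability that all neurons stay silent for $n$ steps, given that all have just fired. By (3), $u_{n+n'}\asymp u_nu_{n'}$, so $u_n\asymp\lambda^n$ for some $\lambda>0$. The events "all fire at time $-n$ and none fires in $(-n,0]$" are disjoint, so $u_n\to0$.

We have $u_n=\prod_iu_{i,n}$. Each factor is the probability that a chain $X_{t+1}=\gamma X_t+a+G_{t+1}$, with constant drive $a$ and a Gaussian first value, stays positive for $n$ steps. If $\gamma>1$, or if $\gamma=1$ and $a>0$, this factor has a positive limit.

If $\gamma=1$ and $a\le0$, a change of measure gives, for some real $x$,
$$u_{i,n}=e^{-na^2/2}\,\mathbb E\big[e^{aS_n};\ x+S_k>0\text{ for }1\le k\le n\big],$$
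where $S$ is a standard Gaussian random walk. The event has probability of order $n^{-1/2}$, and $e^{aS_n}\le e^{-ax}$ on it. Hence the expectation tends to $0$. Restricting it to $S_n\le n^{2/3}$ shows that it is at least $e^{-o(n)}$.

Since $u_n\to0$, at least one factor is of this second kind. It follows that $u_n=o(\lambda^n)$, a contradiction. ∎

## 4 The memory of the LIF network

From now on we consider (1) with $0<\gamma<1$.

### 4.1 A ratio of eigenvalues

The operators $K_a$ are Hilbert–Schmidt on $\mathcal H=L^2((0,\infty),e^{-x}dx)$, because $\iint\varphi(y-\gamma x-a)^2e^{y-x}\,dx\,dy<\infty$.

For a word $\mathbf a=(a_1,\dots,a_n)$, let $K_{\mathbf a}=K_{a_1}\cdots K_{a_n}$. List its eigenvalues $\lambda_0,\lambda_1,\dots$ by decreasing modulus, with algebraic multiplicity. For a single letter, $\lambda_0$ is the persistence exponent of an autoregressive chain; see [2]. Define
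$$\rho(\mathbf a)=\frac{|\lambda_1|}{|\lambda_0|},\qquad \mathcal D_i=\{a_i(p):p_i=0\},\qquad \rho_i=\sup_{n\ge1}\max_{\mathbf a\in\mathcal D_i^n}\rho(\mathbf a)^{1/n},\qquad\rho_*=\max_i\rho_i.$$

To estimate this ratio we use two paths. On $\Delta=\{0<x<x'\}$, let $\hat K_a$ have density
$$\varphi(y-\gamma x-a)\,\varphi(y'-\gamma x'-a)\,\frac{1-e^{-\gamma(x'-x)(y'-y)}}{(x'-x)(y'-y)}$$
with respect to $(y'-y)^2\,dy\,dy'$. Write an antisymmetric function as $G(y,y')=(y'-y)\hat G(y,y')$. Folding the integral onto $\Delta$ gives
$$(K_a\otimes K_a)G=(x'-x)\,\hat K_a\hat G\quad\text{on }\Delta.$$

Let $Q=K_{\mathbf a}$ and $\hat Q=\hat K_{a_1}\cdots\hat K_{a_n}$. For a Lipschitz function $f$, put $\hat f(y,y')=(f(y')-f(y))/(y'-y)$. For densities $\eta,\eta'$ with finite mass and first moment, we obtain
$$\eta'Qf\cdot\eta Q1-\eta Qf\cdot\eta'Q1=\int_\Delta\big[\eta(x)\eta'(x')-\eta(x')\eta'(x)\big](x'-x)\,\hat Q\hat f\,dx\,dx'.\tag{5}$$

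Let the drives range over a finite set. The kernels $K_a$ are admissible with $U(x)=e^{(1+\gamma)x/4}$. The kernels $\hat K_a$ are admissible with $\hat U=U(x)U(x')$. Indeed, the fraction in their density is at most $\gamma$ and is bounded below on bounded sets, and $\hat K_a\hat U\le C(1+x+x')^2\hat U^\gamma$. Write $z(\mathbf a)$ and $\hat z(\mathbf a)$ for the corresponding masses in Lemma 1.

**Lemma 2.** *For words over a fixed finite set of drives,*
$$\rho(\mathbf a)\asymp\frac{\hat z(\mathbf a)}{z(\mathbf a)^2},\qquad\rho(\mathbf a\mathbf b)\asymp\rho(\mathbf a)\rho(\mathbf b).$$
*Moreover, $\rho_i>0$ and $\max_{\mathbf a\in\mathcal D_i^n}\rho(\mathbf a)\asymp\rho_i^n$.*

*Proof.* Cauchy–Schwarz gives $|K_af|\le C\|f\|_{\mathcal H}\,U$, and $U\in\mathcal H$. Applying Lemma 1(3) to the other factors of $Q$ yields $\|Q\|\le Cz(\mathbf a)$. Conversely, $Q1\ge cz(\mathbf a)$ on $(0,1)$. Hence $\|Q\|\asymp z(\mathbf a)$.

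Similarly, for antisymmetric $G\in\mathcal H\otimes\mathcal H$,
$$|\hat K_a\hat G|\le C\|G\|(1+x+x')e^{\gamma(x+x')/2}\le C\|G\|\hat U,$$
and $(x'-x)\hat U\in\mathcal H\otimes\mathcal H$. So the restriction $Q\wedge Q$ of $Q\otimes Q$ to antisymmetric functions has norm at most $C\hat z(\mathbf a)$. Testing on $G=y'-y$ gives the reverse bound.

The spectral radii of the compact operators $Q$ and $Q\wedge Q$ are $|\lambda_0|$ and $|\lambda_0\lambda_1|$. Apply the norm estimates to the repetitions of $\mathbf a$, and use the last assertion of Lemma 1(3). The spectral radius formula gives $|\lambda_0|\asymp z(\mathbf a)$ and $|\lambda_0\lambda_1|\asymp\hat z(\mathbf a)$. Both displayed claims follow.

By Fekete's lemma, the maximum over $\mathcal D_i^n$ is $\asymp\lambda^n$ for some $\lambda>0$, and clearly $\lambda\le\rho_i$. Repeating a word $j$ times raises $\rho(\mathbf a)$ to the power $j$, so also $\rho_i\le\lambda$. ∎

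### 4.2 The exact order of the variations

For a block $w=\omega_{-k}^{-1}$ with $k\ge1$, let $\operatorname{osc}_i(w)$ be the oscillation of $h_i$ over the histories ending with $w$. It vanishes if neuron $i$ fires in $w$. Otherwise, let $\mathbf a_i(w)\in\mathcal D_i^k$ be the word of drives of $w$. The lower bounds use the following assumption.

**(S)** For each $i$ there is $j\ne i$ with $W_{ij}\ne0$.

**Theorem 3.** *Let $0<\gamma<1$. For all $k\ge1$ and all blocks $w$ in which neuron $i$ is silent,*
$$\operatorname{osc}_i(w)\le C\rho(\mathbf a_i(w)),\qquad\operatorname{var}_k\psi\le C\rho_*^k.$$
*Under (S), $\operatorname{osc}_i(w)\asymp\rho(\mathbf a_i(w))$ and $\operatorname{var}_k\psi\asymp\rho_*^k$.*

*Proof.* Write $\mathbf a_i(w)=(a_1,\dots,a_k)$, $Q=K_{a_1}\cdots K_{a_{k-1}}$ and $f=K_{a_k}1$. Then $1-h_i=\eta Qf/\eta Q1$, where $\eta$ is the density of $X_i$ under $\pi_{-k}$. The construction in Theorem 1, with the norm $\max_j|v_j|/\sigma$, gives $\eta(e^x)\le C$. Since $f'(y)=\gamma\varphi(\gamma y+a_k)$, we have $0<\hat f\le1$, and $\hat f$ is bounded below on bounded sets.

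For two histories ending with $w$, divide (5) by $\eta Q1\cdot\eta'Q1$. By Lemma 1(3), the values of $h_i$ differ by at most
$$C\,\frac{\hat z(\mathbf a_i(w))}{z(\mathbf a_i(w))^2}\iint|x'-x|\,U(x)U(x')\,\eta(x)\eta'(x')\,dx\,dx'.$$
The integral is bounded, so Lemma 2 gives the upper bound.

Now let $W_{ij}\neq0$ with $j\ne i$. Choose patterns $p,p'$ with $p_i=p'_i=1$ that differ only at $j$. On the cylinders $[pw]$ and $[p'w]$, the densities $\eta,\eta'$ are Gaussians of variance $1$ with different centres, conditioned to be positive. They depend neither on $w$ nor on the earlier past. Order them so that $\eta'/\eta$ increases.

The right side of (5) is then $\xi\hat Q\hat f$, for a fixed nonzero positive measure $\xi$ with $\xi(\hat U)<\infty$. By Lemma 1(1), half of the mass of $\xi\hat Q$ lies in a fixed bounded set. Hence $\xi\hat Q\hat f\ge c\,\xi\hat Q1\ge c\,\hat z(\mathbf a_i(w))$. So $h_i$ is constant on each of the two cylinders, and
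$$|h_i(pw)-h_i(p'w)|\ge c\,\rho(\mathbf a_i(w)).\tag{6}$$

Finally, $c\le h_i\le1-c$, so Proposition 1 gives $\operatorname{var}_k\psi\le C\max_{i,w}\operatorname{osc}_i(w)$. Conversely, $h_i$ is a sum of values of $e^\psi\le1$, so $\operatorname{osc}_i(w)\le2^N\operatorname{var}_k\psi$. Lemma 2 completes the proof. ∎

### 4.3 The value of the rate

Fix a neuron $i$. Let $a^-$ and $a^+$ be the smallest and largest elements of $\mathcal D_i$. Then $a^+=D_i/\sigma$, where
$$D_i=(1-\gamma)\theta-I_i-\sum_{j\ne i}\min(W_{ij},0).$$
Thus $D_i>0$ means that the noiseless equilibrium under maximal inhibition lies below threshold.

**Theorem 4.** *Let $0<\gamma<1$.*

*(a) For all values of the parameters,*
$$0<\rho(a^+)\le\rho_i\le\rho\Big(\frac{a^+-\gamma a^-}{1-\gamma}\Big)<\gamma.$$

*(b) Fix all parameters except $\sigma$. If $D_i>0$, then $\rho_i=\rho(a^+)$ for all sufficiently small $\sigma$, and $\rho_i\to\gamma$ as $\sigma\to0$.*

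*(c) If instead $D_i<0$, then $\rho_i\to0$ as $\sigma\to0$.*

In the rest of this section, $C$ and $c$ are independent of $\sigma$, while $C_\sigma$ may depend on it.

#### 4.3.1 Tools

A density is *$\alpha$-uniformly log-concave* if its product with $e^{\alpha x^2/2}$ is log-concave. We use four known results.

* **(L1)** Marginals of log-concave functions are log-concave [18]. Consequently, a marginal of a Gaussian density times a log-concave function is the Gaussian marginal times a log-concave function.
* **(L2)** An $\alpha$-uniformly log-concave variable $Y$ is the image of a standard Gaussian under a nondecreasing $\alpha^{-1/2}$-Lipschitz map [5]. Hence $\operatorname{Var}Y\le1/\alpha$ and $\mathbb Ee^{\varepsilon(Y-\mathbb EY)}\le e^{\varepsilon^2/(2\alpha)}$. Moreover, $\operatorname{Var}f(Y)\le(\operatorname{Var}Y/\alpha)^{1/2}\,\mathbb Ef'(Y)^2$ for locally Lipschitz $f$ [15, Theorem 1.3].
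* **(L3)** A log-concave density on $\mathbb R$ with supremum $q$ has variance at most $q^{-2}$; see [3].
* **(GHS)** Consider a density proportional to $\exp\big(\sum_{t<u}c_{tu}y_ty_u+\sum_tf_ty_t-\sum_tv_t(y_t)\big)$, with $c_{tu}\ge0$. Suppose that each $v_t$ is smooth, even and of superquadratic growth, with $v_t'$ convex on $[0,\infty)$. Then every covariance is nonincreasing in each field $f_t$, on the region where all fields are nonnegative [12].

#### 4.3.2 The chain conditioned on silence

Put $s^2=1/(1-\gamma^2)$ and $m=a^+/(1-\gamma)$, and let $\chi$ be the density of $\mathcal N(m,s^2)$. Given $\mathbf a\in\mathcal D_i^n$, take $X_0\sim\chi$ and $X_t=\gamma X_{t-1}+a_t+G_t$, with independent standard Gaussians $G_t$. Condition on $X_0,\dots,X_n>0$.

The conditioned chain is Markov, with density proportional to $\exp(-\frac12x\cdot Jx+b\cdot x)$ on the positive orthant. The matrix $J$ is tridiagonal, with diagonal $(1,1+\gamma^2,\dots,1+\gamma^2,1)$ and adjacent entries $-\gamma$. Its inverse has entries $s^2\gamma^{|t-u|}$. The fields are
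$$b_0=(1+\gamma)a^+-\gamma a_1,\qquad b_t=a_t-\gamma a_{t+1}\ \ (0<t<n),\qquad b_n=a_n.$$

Apply (5) with $\eta=\chi$, $\eta'(x)=x\chi(x)$ and $f(y)=y$. Lemmas 1 and 2 give
$$C_\sigma^{-1}\rho(\mathbf a)\le\operatorname{Cov}(X_0,X_n)\le C_\sigma\rho(\mathbf a).\tag{7}$$

Let $\Gamma_t$ be the maximal correlation between a function of $X_t$ and a function of $X_{t+1}$. By (L1), each $X_t$ is $s^{-2}$-uniformly log-concave, so its variance is at most $s^2$. The Markov property and (7) give
$$\rho(\mathbf a)\le C_\sigma\prod_{t<n}\Gamma_t.\tag{8}$$

Let $m_t=\mathbb EX_t$, and let $q_t$ be the density of $X_t$ at $0$. Integration by parts gives $q_t=\sum_uJ_{tu}m_u-b_t$. Since $J^{-1}b$ is the unconditioned mean,
$$m_t=m-\sum_{u=1}^t\gamma^{t-u}(a^+-a_u)+s^2\sum_{u=0}^n\gamma^{|t-u|}q_u.\tag{9}$$

A Gaussian with centre $x$ and variance at most $1$, conditioned to be positive, has mean at most $\max(x,0)+1$. Apply this to $X_t$ given the other coordinates. It yields $m_t\le\frac{2\gamma}{1+\gamma^2}\max_um_u+|b_t|+1$. Together with (9), this gives
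$$0\le m_t,\ q_t\le C(1+|a^-|+|a^+|).\tag{10}$$

**Lemma 3.** *For $t<n$, we have $\Gamma_t^2\le s/q_t$ and $\Gamma_t\le\gamma\exp\big(-c\,\varphi(m_t/s+2)\big)$.*

*Proof.* Let $f$ be bounded, with $\operatorname{Var}f(X_{t+1})=1$. Put $F(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$. Then
$$F'(x)=\gamma\operatorname{Cov}(f(X_{t+1}),X_{t+1}\mid X_t=x).$$
By (L1), this conditional law is $1$-uniformly log-concave. Hence $F'(x)^2\le\gamma^2\operatorname{Var}(f(X_{t+1})\mid X_t=x)$.

Write $\operatorname{Var}X_t=s^2v^2$ with $0<v\le1$. By (L2) and the decomposition of variance,
$$\operatorname{Var}F(X_t)\le s^2v\,\gamma^2\big(1-\operatorname{Var}F(X_t)\big).$$
Taking the supremum over $f$ gives
$$\Gamma_t^2\le\frac{\gamma^2v}{1-\gamma^2+\gamma^2v}\le\min\Big\{s^2v,\ \gamma^2\big(1-(1-\gamma^2)(1-v)\big)\Big\}.$$
By (L3), $sv\le1/q_t$. This proves the first bound.

For the second, write $X_t=\Theta(G)$ in law, with $G$ standard Gaussian, $\Theta\ge0$ and $0\le\Theta'\le s$. Then $\Theta(0)\le m_t+s$. With $y=m_t/s+2$, we get $\int_{-y}^0(s-\Theta')\ge sy-\Theta(0)\ge s$. The Gaussian Poincaré inequality gives
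$$s^2v^2\le\mathbb E\Theta'(G)^2\le s\,\mathbb E\Theta'(G)\le s^2(1-\varphi(y)).$$
Thus $1-v\ge\varphi(y)/2$, and the second bound follows. ∎

#### 4.3.3 Proof of parts (a) and (c)

(a) The first two inequalities follow from Lemma 2 and the definition of $\rho_i$.

Let $\bar a=(a^+-\gamma a^-)/(1-\gamma)$, and apply the preceding construction to the one-letter set $\{\bar a\}$. By (10) and Lemma 3, its correlations $\Gamma_t$ are bounded by a constant smaller than $\gamma$, uniformly in $t$ and $n$. Then (8) gives $\rho(\bar a)<\gamma$.

The fields of this constant word are $\bar b=(\bar a,(1-\gamma)\bar a,\dots,(1-\gamma)\bar a,\bar a)$. They dominate the fields $b$ of every word in $\mathcal D_i^n$.

Restrict both chains to $[0,2L]^{n+1}$ and put $y_t=L-x_t$. The new fields are $LJ\mathbf 1-b$ and $LJ\mathbf 1-\bar b$. They are nonnegative for large $L$, because the row sums of $J$ are positive. Apply (GHS) with $v_t(y)=J_{tt}y^2/2+(y/L)^{2j}$, then let $j\to\infty$ and $L\to\infty$.

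It follows that $\operatorname{Cov}(X_0,X_n)$ for $\mathbf a$ is at most its value for the constant word. By (7), $\rho(\mathbf a)\le C_\sigma\rho(\bar a)^n$. Lemma 2 gives $\rho_i\le\rho(\bar a)$.

(c) Here $m=-c/\sigma$. Since $m_t\ge0$, summing (9) over $t$ gives $\sum_tq_t\ge cn/\sigma$. By (10), $q_t\le C/\sigma$ for small $\sigma$. So at least $cn$ indices satisfy $q_t\ge c/\sigma$. Each such index below $n$ has $\Gamma_t^2\le C\sigma$. By (8), $\rho_i\le(C\sigma)^c$, which tends to $0$. ∎

#### 4.3.4 Proof of part (b)

Here $m\to+\infty$ as $\sigma\to0$, and we take $m$ large. Call $u\in\{1,\dots,n\}$ a *defect* of the word if $a_u\ne a^+$. All drives scale as $1/\sigma$, so there is $c_1\in(0,1)$ with
$$2c_1m\le a^+-a_u\le Cm\quad\text{at each defect.}\tag{11}$$
We show that each defect lowers the product in (8) by more than it can raise it.

**Step 1: the constant word.** Put $\tilde x=x-m$ and $\tilde y=y-m$, and consider the Mehler kernel
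$$\mathsf M(x,y)=\sqrt{\frac{\chi(x)}{\chi(y)}}\,\varphi(y-\gamma x-a^+)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{1+\gamma^2}4(\tilde x^2+\tilde y^2)+\gamma\tilde x\tilde y\Big).$$
On $L^2(\mathbb R)$ it has eigenvalues $1,\gamma,\gamma^2,\dots$. Its first two eigenfunctions are $\sqrt\chi$ and $\tilde x\sqrt\chi/s$.

Let $\Pi$ be multiplication by the indicator of $(0,\infty)$. The operators $\Pi\mathsf M\Pi$ and $K_{a^+}$ have the same nonzero eigenvalues, since the traces of their powers of order at least two are the same integrals. These are also the nonzero eigenvalues of $\mathsf M^{1/2}\Pi\mathsf M^{1/2}$. Apply the min–max principle to this last operator, on the span of the two eigenfunctions above. It gives
$$\lambda_0\le1,\qquad\lambda_1\ge\gamma-\int_{m/s}^\infty(1+y^2)\varphi(y)\,dy.$$
Therefore
$$\log\frac{\gamma}{\rho(a^+)}\le Cm\,\varphi(m/s).\tag{12}$$
With (a), this proves $\rho_i\to\gamma$.

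The kernel of $\Pi\mathsf M\Pi$ is strictly positive on $(0,\infty)^2$, so its top eigenvalue is simple and has a positive unit eigenfunction $e$. Cauchy–Schwarz gives $e(x)\le C\exp(-c\tilde x^2)$. The left and right eigenfunctions of $K_{a^+}$ are $\alpha_*=e\sqrt\chi$ and $\beta_*=e/\sqrt\chi$.

The function $\beta_*$ is a multiple of $\lim_j\lambda_0^{-j}K_{a^+}^j1$, so it is nondecreasing and log-concave. The eigenvalue equation extends it to a positive log-concave function on $\mathbb R$. Hence $\log\beta_*$ is Lipschitz on $(0,\infty)$.

**Step 2: the influence of distant defects.** On $(0,\infty)$, define
$$\alpha_0=\chi,\quad\alpha_t=\alpha_{t-1}K_{a_t},\qquad\beta_n=1,\quad\beta_t=K_{a_{t+1}}\beta_{t+1}.$$
By (L1), $\alpha_t/\chi$ and $\beta_t$ are log-concave. Let $\ell_t$ and $\ell'_t$ be the Lipschitz constants of $\log(\alpha_t/\alpha_*)$ and $\log(\beta_t/\beta_*)$. We claim that
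$$\ell_t\le\gamma\ell_{t-1}+a^+-a_t,\qquad\ell'_t\le\gamma\ell'_{t+1}+a^+-a_{t+1}.$$

Indeed,
$$(\log\alpha_t)'(y)=a_t-y+\gamma\,\mathbb EX,\qquad(\log\beta_t)'(x)=\gamma(\mathbb EY-\gamma x-a_{t+1}).$$
Here $X$ has density proportional to $\alpha_{t-1}(x)\varphi(y-\gamma x-a_t)$, and $Y$ has density proportional to $\varphi(y-\gamma x-a_{t+1})\beta_{t+1}(y)$.

Both densities are $1$-uniformly log-concave. They remain so when we interpolate linearly from $\log\alpha_{t-1}$ to $\log\alpha_*$, or from $\log\beta_{t+1}$ to $\log\beta_*$. Since $|\operatorname{Cov}(X,f(X))|\le\operatorname{Lip}(f)\operatorname{Var}X$, these interpolations move the means by at most $\ell_{t-1}$ and $\ell'_{t+1}$.

Next move the drive to $a^+$. The derivatives of the two expressions with respect to the drive are $1-\gamma^2\operatorname{Var}X$ and $\gamma(\operatorname{Var}Y-1)$, both of modulus at most $1$. This proves the claim. With (11), it yields
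$$\varepsilon_t:=\max(\ell_t,\ell'_{t+1})\le Cm\sum_{u\text{ defect}}\gamma^{|t-u|}+C_\sigma(\gamma^t+\gamma^{n-t}).\tag{13}$$

**Step 3: stability of the correlation.** We show that
$$\Gamma_t\le\rho(a^+)+Cm\varepsilon_t\qquad\text{if }a_{t+1}=a^+.\tag{14}$$
Since $\Gamma_t\le1$, we may assume $m\varepsilon_t\le1$.

The maximal correlation of a joint density $P$ with marginals $P_1,P_2$ is the second singular value of the kernel $P(x,y)/\sqrt{P_1(x)P_2(y)}$. For the symmetric density $P_*=e(x)\mathsf M(x,y)e(y)/\lambda_0$ on $(0,\infty)^2$, this kernel is $\mathsf M/\lambda_0$. Its second singular value is $\rho(a^+)$.

The density of $(X_t,X_{t+1})$ is proportional to $P_*(x,y)\exp(f_1(x)+f_2(y))$, where $f_1,f_2$ are $\varepsilon_t$-Lipschitz and vanish at $0$. Its kernel is $\exp(\Psi)\,\mathsf M/\lambda_0$, with
$$2\Psi=f_1(x)+f_2(y)-\log\mathbb E_*[\exp f_2(Y)\mid X=x]-\log\mathbb E_*[\exp f_1(X)\mid Y=y].$$

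Under $P_*$ the conditional laws are $1$-uniformly log-concave. In particular, $\mathbb E_*[Y\mid X=x]$ is $1$-Lipschitz in $x$. Its average is $\int x\,e(x)^2dx\le Cm$, so it is at most $x+Cm$.

Jensen's inequality and (L2) now give $|\Psi|\le C\varepsilon_t(m+|\tilde x|+|\tilde y|)$. Consequently,
$$|\exp\Psi-1|\le Cm\varepsilon_t\exp\big(C(|\tilde x|+|\tilde y|)\big).$$
By the Gaussian decay of $\mathsf M$, the two kernels differ by at most $Cm\varepsilon_t$ in Hilbert–Schmidt norm. Their second singular values differ by no more. This proves (14).

**Step 4: the gain at a defect.** Let $u$ be a defect. By (9) and (11),
$$\text{either}\quad m_u\le(1-c_1)m,\qquad\text{or}\quad s^2\sum_t\gamma^{|u-t|}q_t\ge c_1m.$$
By (10), $q_t\le Cm$. In the second case, therefore, $q_t\ge cm$ for some $t$ with $|t-u|\le L_1$, where $L_1$ is an integer independent of $\sigma$.

In both cases, for $m$ large, Lemma 3 provides an index $t$ within distance $L_1$ of $u$ such that either $t=n$ or
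$$\Gamma_t\le\gamma\exp(-\zeta),\qquad\zeta=c\,\varphi\big((1-c_1)m/s+2\big).\tag{15}$$
If the word has $d$ defects, at least $d/(2L_1+1)-1$ distinct indices satisfy (15).

**Step 5: summation.** At most $Cm^3d$ indices lie within distance $m^3$ of a defect. For these, use $\Gamma_t\le\gamma$, the improvement (15), and (12). For all other indices, use (13) and (14). We obtain
$$\sum_{t<n}\log\frac{\Gamma_t}{\rho(a^+)}\le C_\sigma+d\Big[Cm^4\varphi(m/s)+Cm^2\gamma^{m^3}-\frac{\zeta}{2L_1+1}\Big].$$
The bracket is negative for large $m$, since $(1-c_1)^2<1$. By (8), every word satisfies $\rho(\mathbf a)\le C_\sigma\rho(a^+)^n$. Lemma 2 gives $\rho_i\le\rho(a^+)$, and (a) gives equality. ∎

## 5 Finite range approximations

Let $\mu^{(R)}$ be the stationary Markov chain with memory $R$ that agrees with $\mu$ on blocks of length $R+1$. The Kullback–Leibler divergence rate of two stationary measures is
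$$d(\nu,\nu')=\limsup_n\frac1n\sum_{w\in\mathcal A^n}\nu[w]\log\frac{\nu[w]}{\nu'[w]}.$$
Put
$$\mathcal E_i(R)=\sum_{w\in\mathcal A^R,\ i\text{ silent in }w}\mu[w]\,\rho(\mathbf a_i(w))^2.$$

**Theorem 5.** *For (1) with $0<\gamma<1$, the number $\kappa=\max_i\lim_R\mathcal E_i(R)^{1/R}$ exists and satisfies $0<\kappa<\rho_*^2<\gamma^2$. Both $d(\mu,\mu^{(R)})$ and $d(\mu^{(R)},\mu)$ are at most $C\kappa^R$. Under (S),*
$$d(\mu,\mu^{(R)})\asymp d(\mu^{(R)},\mu)\asymp\kappa^R,\qquad R\ge1.$$
*Every stationary Markov chain $\nu$ with memory $R$ satisfies $d(\mu,\nu)\ge d(\mu,\mu^{(R)})$.*

*Proof.* By (3) and Lemma 2, $\mathcal E_i(R+R')\asymp\mathcal E_i(R)\mathcal E_i(R')$. Hence the limits exist, $\kappa>0$, and $\sum_i\mathcal E_i(R)\asymp\kappa^R$. Since $h_i\ge c$, neuron $i$ stays silent for $R$ steps with probability at most $(1-c)^R$. Thus $\kappa\le(1-c)\rho_*^2$.

Let $g$ be the law of the next pattern given the whole past, and $\bar g$ its $\mu$-average given the last $R$ patterns. The chain rule and Theorem 1(a) give
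$$d(\mu,\mu^{(R)})=\int\mathrm{KL}(g\,\|\,\bar g)\,d\mu,\qquad d(\mu^{(R)},\mu)=\int\mathrm{KL}(\bar g\,\|\,g)\,d\mu^{(R)}.$$
Since $g,\bar g\ge c$, both integrands are comparable to $\|g-\bar g\|_1^2$. On the cylinder of $w\in\mathcal A^R$, this norm is at most $2\sum_i\operatorname{osc}_i(w)$. Theorem 3 gives the upper bounds.

Under (S), let neuron $i$ be silent in $w$. By (6), $\|g-\bar g\|_1\ge c\rho(\mathbf a_i(w))$ on the whole of $[pw]$ or on the whole of $[p'w]$. Each of these cylinders has mass at least $c\mu[w]$ under both measures. Summing over $w$ bounds both divergences below by $c\mathcal E_i(R)$, for every $i$.

Finally, $d(\mu,\nu)$ is infinite if $\nu$ vanishes on a cylinder. Otherwise,
$$d(\mu,\nu)-d(\mu,\mu^{(R)})=\sum_{w\in\mathcal A^R}\mu[w]\,\mathrm{KL}\big(\bar g(\cdot\mid w)\,\|\,\nu(\cdot\mid w)\big)\ge0.\qquad∎$$

## 6 Discussion and conclusion

The Gibbs description proposed in [6] survives exact conditioning, with a different potential. The leak factor bounds the memory rate but never equals it, because observing that a neuron stays silent accelerates forgetting. At low noise this effect is small for a neuron that inhibition can hold below threshold. It is dominant for a neuron that is always driven above threshold.

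Several questions remain. Outside the regime of Theorem 4(b), the rate is given by a supremum over words and by the bounds of Theorem 4(a); we do not determine which words are extremal. The sharp rates concern model (1), and for the general networks (2) we prove only exponential decay. The constants are not uniform in $N$, and continuous time models are not treated.
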